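\documentclass[11pt,a4paper]{article}

\usepackage[vmargin=33mm,hmargin=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[small]{caption}

\DeclareMathOperator{\E}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\begin{raggedright}
{\LARGE \textbf{Large Cuts in Regular Triangle-Free Graphs: \\ A Short Analysis of the Threshold Algorithm}\par}
\end{raggedright}

\bigskip
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent\textbf{Abstract.}
We revisit the one-round \emph{threshold algorithm} for finding cuts in $d$-regular triangle-free graphs. Hirvonen, Rybicki, Schmid, and Suomela (2014) show that for every $d \ge 2$ it cuts, in expectation, at least a fraction $1/2 + 9/(32\sqrt{d})$ of the edges. Their proof checks all degrees up to $3000$ by computer, and treats larger odd and even degrees separately with piecewise estimates of binomial sums.

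We give a short proof of the same theorem, with the same threshold and the same constant, that \emph{needs no computer}. The degrees $2$, $3$, $4$, and $5$ are immediate, and a single argument covers all $d \ge 6$. It rests on a Gaussian lower bound, free of error terms, for symmetric binomial probabilities near the mean.

\section{Introduction}

Our topic is the analysis of a simple \emph{randomised distributed algorithm} for the maximum cut problem. The algorithm and its guarantee are known; our contribution is a proof that is short enough to be \emph{checked by hand}.

\subsection{Cuts in Regular Triangle-Free Graphs}

Throughout, $G = (V,E)$ is a simple $d$-regular graph without triangles, and $d \ge 2$. We represent a \emph{cut} as a labelling $c\colon V \to \{-1,+1\}$. Its \emph{weight} is the fraction of edges whose endpoints have different labels.

Independent uniform labels give expected weight $1/2$. Shearer~\cite{shearer} showed that if each node looks at its neighbours and then possibly draws a new label, the expected weight rises to at least $1/2 + \sqrt{2}/(8\sqrt{d})$.

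\subsection{The Threshold Algorithm}\label{ssec:alg}

Hirvonen, Rybicki, Schmid, and Suomela~\cite{hrss} improved on this with the following rule. Draw independent uniform labels $c_1(v) \in \{-1,+1\}$, and let $\ell(v)$ count the neighbours $u$ of $v$ with $c_1(u) = c_1(v)$. Node $v$ outputs
\[
    c(v) = \begin{cases}
        c_1(v), & \text{if } \ell(v) < \tau, \\
        -c_1(v), & \text{if } \ell(v) \ge \tau,
    \end{cases}
    \qquad \text{where} \quad
    \tau = \biggl\lceil \frac{d + \sqrt{d}}{2} \biggr\rceil.
\]
The expected weight of $c$ turns out to be the same for all $d$-regular triangle-free graphs, and we denote it by $\alpha(\tau,d)$. The main theorem of~\cite{hrss} states that
\begin{equation}\label{eq:perf}
    \alpha(\tau,d) \ge \frac{1}{2} + \frac{9}{32\sqrt{d}}
    \qquad \text{for all } d \ge 2.
\end{equation}

\subsection{Prior Analysis}

The proof in~\cite{hrss} starts from an exact formula for $\alpha(\tau,d)$, obtained by following Shearer's strategy. The difficulty lies in bounding this formula for \emph{every} $d$. A computer evaluates it for $d = 2,3,\dotsc,3000$. For larger $d$, binomial coefficients are compared with the Gaussian density at four points, up to explicit errors. A binomial sum is then bounded by a step function, and two separate calculations finish the odd and even cases.

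Later, Hastings~\cite{hastings} optimised the threshold numerically for $d \le 1000$, and Marwaha and Hadfield~\cite{mh} extended the exact formula to Max $k$XOR and evaluated its large-degree limit. We are not aware of an earlier proof of \eqref{eq:perf} that avoids the computer check.

\subsection{Our Proof}

We write $\alpha(\tau,d) - 1/2$ as a product of two random walk probabilities: the probability of one point, and the probability of a symmetric interval. Then we use two observations.
\begin{enumerate}
    \item For $d \ge 6$, the probability of each point involved is \emph{at least} a Gaussian approximation of it, provided that we take the variance to be \emph{one more} than the number of steps. Hence there are no approximation errors to carry along.
    \item The inequality of arithmetic and geometric means bounds the resulting sum of Gaussian terms by a single exponential.
\end{enumerate}
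This leaves an elementary function, which by monotonicity and concavity has to be evaluated at only two points. Odd and even degrees are handled together. The only outside result that we use is the de Moivre--Laplace limit, stated as Fact~\ref{fact:limit}.

\section{Algorithm Analysis}

Let $S_n$ denote a sum of $n$ independent uniform signs. Thus $S_n$ is symmetric, it has the parity of $n$, and
\[
    \Pr[S_n = j] = \frac{1}{2^n} \binom{n}{(n+j)/2}
    \qquad \text{for } |j| \le n, \ j \equiv n \pmod{2}.
\]
It is convenient to replace the threshold $\tau$ by the integer
\[
    k = 2\tau - d - 1.
\]
By the definition of $\tau$,
\begin{equation}\label{eq:k}
    \sqrt{d} - 1 \le k < \sqrt{d} + 1
    \qquad \text{and} \qquad
    k \equiv d - 1 \pmod{2}.
\end{equation}
In particular, $k \ge 1$.

\subsection{Cuts and Random Walks}

The first lemma is the exact formula of \cite[Lemma~3]{hrss} in the notation of random walks. We include a proof, which uses a difference of two squares as in \cite[Section~3]{mh}.

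\begin{lemma}\label{lem:exact}
    In a $d$-regular triangle-free graph with $d \ge 2$, the threshold algorithm cuts each edge with probability
    \[
        \alpha(\tau,d) = \frac{1}{2} + \Pr[S_{d-1} = k] \cdot \Pr\bigl[|S_d| < k\bigr].
    \]
\end{lemma}
\begin{proof}
    Fix an edge $\{u,v\}$, and let $\sigma = c_1(u) c_1(v)$. Let $X_u$ be the sum of $c_1(u) c_1(y)$ over the neighbours $y \ne v$ of $u$, and define $X_v$ analogously. Nodes $u$ and $v$ have no common neighbour. Hence, given $\sigma$, the sums $X_u$ and $X_v$ are independent copies of $S_{d-1}$.

    Write $c(u) = \varepsilon_u c_1(u)$ and $c(v) = \varepsilon_v c_1(v)$. As $X_u + \sigma = 2\ell(u) - d$, we have $\varepsilon_u = 1$ exactly when $X_u + \sigma \le k - 1$. For $\sigma = -1$ this means $X_u \le k$. For $\sigma = 1$ it means $X_u < k$, because $X_u$ has the parity of $k$. By the symmetry of $S_{d-1}$,
    \[
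        a := \E[\varepsilon_u \mid \sigma = -1] = \Pr\bigl[|S_{d-1}| \le k\bigr],
        \qquad
        b := \E[\varepsilon_u \mid \sigma = 1] = \Pr\bigl[|S_{d-1}| < k\bigr],
    \]
    and the same holds for $v$. Therefore $\E[c(u)c(v)] = \E[\sigma \varepsilon_u \varepsilon_v] = (b^2 - a^2)/2$, and the edge is cut with probability
    \[
        \frac{1 - \E[c(u)c(v)]}{2} = \frac{1}{2} + \frac{a-b}{2} \cdot \frac{a+b}{2}.
    \]
    Here $(a-b)/2 = \Pr[S_{d-1} = k]$. Conditioning on the first $d-1$ steps of the walk gives
    \[
        \Pr\bigl[|S_d| < k\bigr]
        = \Pr\bigl[|S_{d-1}| < k\bigr] + \frac{1}{2} \Pr\bigl[|S_{d-1}| = k\bigr]
        = \frac{a+b}{2}. \qedhere
    \]
\end{proof}

\subsection{A Gaussian Lower Bound}

Explicit comparisons of binomial and Gaussian probabilities are a classical subject; see, for example, Szabados~\cite{szabados} for an approximation over a wide range and Agievich~\cite{agievich} for an upper bound. We need a lower bound near the mean. We will derive it from a variant of Wallis's product, starting from the following standard consequence of Stirling's formula \cite[Chapter~VII]{feller}.

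\begin{fact}\label{fact:limit}
    Fix an integer $j$. If $n \to \infty$ through the integers with $n - 1 \equiv j \pmod{2}$, then $\sqrt{n}\, \Pr[S_{n-1} = j] \to \sqrt{2/\pi}$.
\end{fact}

\begin{lemma}\label{lem:gauss}
    Let $n \ge 6$, $j \equiv n - 1 \pmod{2}$, and $j^2 \le 3n/2$. Then
    \[
        \Pr[S_{n-1} = j] \ge \sqrt{\frac{2}{\pi n}}\, e^{-j^2/(2n)}.
    \]
\end{lemma}
\begin{proof}
    Let $f(r) = \sqrt{r}\, \Pr[S_{r-1} = j]$ and $M = \{n+1, n+3, n+5, \dotsc\}$. For $m \in M$, cancelling factorials gives
    \[
        \frac{f(m-1)}{f(m+1)}
        = \sqrt{\frac{m-1}{m+1}} \cdot \frac{m^2 - j^2}{m(m-1)}
        = \frac{1 - j^2/m^2}{\sqrt{1 - 1/m^2}}.
    \]
    The product of these ratios telescopes, so by Fact~\ref{fact:limit},
    \[
        f(n) = \sqrt{2/\pi} \cdot P,
        \qquad \text{where} \quad
        P = \prod_{m \in M} \frac{1 - j^2/m^2}{\sqrt{1 - 1/m^2}}.
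    \]
    We have to show that $\ln P \ge -j^2/(2n)$. If $j = 0$, every factor exceeds $1$ and we are done, so assume that $j^2 \ge 1$.

    Note that $j^2/m^2 \le 3/(2n) \le 1/4$. For $0 \le x \le 1/4$, the power series of the logarithm gives
    \[
        x \le -\ln(1-x) \le x + \frac{x^2}{2(1-x)} \le x + \frac{2x^2}{3}.
    \]
    Convexity gives $m^{-p} \le \frac{1}{2} \int_{m-1}^{m+1} x^{-p}\, dx$ for $p = 2$ and $p = 4$, and hence
    \[
        \sum_{m \in M} \frac{1}{m^2} \le \frac{1}{2n},
        \qquad
        \sum_{m \in M} \frac{1}{m^4} \le \frac{1}{6n^3}.
    \]
    It follows that
    \[
        \ln P
        \ge -\sum_{m \in M} \biggl( \frac{j^2 - 1/2}{m^2} + \frac{2j^4}{3m^4} \biggr)
        \ge -\frac{j^2}{2n} + \frac{1}{4n} - \frac{j^4}{9n^3}
        \ge -\frac{j^2}{2n},
    \]
    where the last step is exactly the assumption $j^2 \le 3n/2$.
\end{proof}

\subsection{The Performance Guarantee}

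We are now ready to prove \eqref{eq:perf}.

\begin{theorem}\label{thm:main}
    For every $d \ge 2$, with $\tau = \lceil (d + \sqrt{d})/2 \rceil$, the threshold algorithm finds a cut of expected weight
    \[
        \alpha(\tau,d) \ge \frac{1}{2} + \frac{9}{32\sqrt{d}}
    \]
    in any $d$-regular triangle-free graph. Equality holds only for $d = 4$.
\end{theorem}
\begin{proof}
    Let $C_d = \sqrt{d}\,\bigl(\alpha(\tau,d) - 1/2\bigr)$; the goal is $C_d \ge 9/32$. For $d \le 5$, Lemma~\ref{lem:exact} gives the following values.
    \begin{center}
    \begin{tabular}{@{}lcccc@{}}
        \toprule
        $d$ & $2$ & $3$ & $4$ & $5$ \\
        \midrule
        $k$ & $1$ & $2$ & $1$ & $2$ \\
        $\Pr[S_{d-1} = k]$ & $1/2$ & $1/4$ & $3/8$ & $1/4$ \\
        $\Pr[|S_d| < k]$ & $1/2$ & $3/4$ & $3/8$ & $5/8$ \\
        $32\, C_d$ & $8\sqrt{2}$ & $6\sqrt{3}$ & $9$ & $5\sqrt{5}$ \\
        \bottomrule
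    \end{tabular}
    \end{center}
    From now on let $d \ge 6$, and put
    \[
        t = \frac{k^2}{d}, \qquad s = \frac{1}{d+1} \le \frac{1}{7}.
    \]

    \medskip\noindent\emph{The range of $t$.}
    By \eqref{eq:k} we have $k \ge 2$ and $(k-1)^2 < d \le (k+1)^2$. Moreover, $d$ and $(k-1)^2$ have the same parity, so they differ by at least $2$. Hence
    \[
        \frac{2k^2}{3} \le \frac{2k^2 + (k-3)^2}{3} = (k-1)^2 + 2 \le d \le (k+1)^2 \le \frac{9k^2}{4},
    \]
    that is, $4/9 \le t \le 3/2$.

    \medskip\noindent\emph{The two probabilities.}
    As $k^2 \le 3d/2$, Lemma~\ref{lem:gauss} with $n = d$ gives
    \[
        \Pr[S_{d-1} = k] \ge \sqrt{\frac{2}{\pi d}}\, \exp\biggl(-\frac{k^2}{2d}\biggr).
    \]
    The event $|S_d| < k$ consists of the $k$ values $j = 1-k, 3-k, \dotsc, k-1$, and the average of $j^2$ over these values is $(k^2-1)/3$. We apply Lemma~\ref{lem:gauss} with $n = d+1$ to each of them. The inequality of arithmetic and geometric means then gives
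    \[
        \Pr\bigl[|S_d| < k\bigr] \ge k \sqrt{\frac{2}{\pi (d+1)}}\, \exp\biggl(-\frac{k^2-1}{6(d+1)}\biggr).
    \]
    Multiplying the two bounds, and using Lemma~\ref{lem:exact} and $k^2/(d+1) = t(1-s)$, we obtain
    \begin{equation}\label{eq:F}
        C_d \ge F(t,s) := \frac{2}{\pi} \sqrt{t(1-s)}\, \exp\biggl( -\frac{2t}{3} + \frac{s(1+t)}{6} \biggr).
    \end{equation}

    \medskip\noindent\emph{The two endpoints.}
    The function $\ln F$ is decreasing in $s$, because its derivative in $s$ is at most $-1/2 + (1+t)/6 < 0$. It is also concave in $t$. Hence $C_d$ is at least the smaller of $F(4/9, 1/7)$ and $F(3/2, 1/7)$. Using $e^x \ge 1 + x$, $\pi < 22/7$, and $\pi e \sqrt{7} < 3.142 \cdot 2.7183 \cdot 2.646 < 22.6$, we get
    \begin{align*}
        F\Bigl(\frac{4}{9}, \frac{1}{7}\Bigr)
        &= \frac{2}{\pi} \sqrt{\frac{8}{21}}\, e^{-11/42}
         > \frac{7}{11} \cdot \frac{3}{5} \cdot \frac{31}{42}
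         = \frac{31}{110} > \frac{9}{32}, \\[1ex]
        F\Bigl(\frac{3}{2}, \frac{1}{7}\Bigr)
        &= \frac{6}{\pi e \sqrt{7}}\, e^{5/84}
         > \frac{6}{22.6} \cdot \frac{89}{84}
         = \frac{445}{1582} > \frac{9}{32}. \qedhere
    \end{align*}
\end{proof}

\section{Conclusions}

We have proved the guarantee of the threshold algorithm for all $d \ge 2$ without a computer. The main step was Lemma~\ref{lem:gauss}, whose range $j^2 \le 3n/2$ is just wide enough to contain every point that the algorithm uses when $d \ge 6$. The proof has two further consequences.
\begin{enumerate}
    \item The constant $9/32$ is dictated by small degrees. As $d \to \infty$, we have $t \to 1$ and $s \to 0$, so the lower bound \eqref{eq:F} on $C_d$ tends to $2/(\pi e^{2/3}) > 0.326$.
    \item Lemma~\ref{lem:exact} concerns one edge, and needs only that its endpoints have degree $d$ and no common neighbour. The extensions in \cite[Section~3]{hrss}, to triangle-free graphs of maximum degree $d$ and to graphs in which few edges lie in triangles, therefore no longer depend on a computer check either.
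\end{enumerate}

\end{document}
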